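\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{A short proof of T-calibration in semi-parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uhlemann and Ziegel proved that a model with an intercept is calibrated if one parameter value minimizes all elementary losses for the target functional. This note gives a short proof of their theorem in full generality. The martingale construction of the original proof is replaced by one chain of inequalities.
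\end{abstract}

\section{Introduction}

A probability forecast $p$ is \emph{calibrated} if, given the forecast, the predicted event has probability $p$. An analogous requirement can be placed on predictions of means, quantiles and other functionals \citep{GneitingResin2023}. We begin with the mean. A model $m(x;\beta)$, $\beta\in\Theta$, for the regression of $Y$ on $X$ is calibrated if one of its predictions $M=m(X;\beta^*)$ satisfies
\[
\E(Y\mid M)=M\quad\text{almost surely.}
\]

Such a model can be fitted with any Bregman loss, as all of these are consistent for the mean \citep{Savage1971,Gneiting2011}. If it is misspecified, different losses tend to select different parameters \citep{Patton2020}. \citet[Theorem 3.2]{MuhlemannZiegel2025} showed that if they all select the same parameter and the model has an intercept, then the model is calibrated. Their theorem covers general identifiable functionals. Other results that link calibration to optimality, such as \citet[Theorem 2.23]{GneitingResin2023} and \citet[Claim 2.1]{BlasiokETAL2023}, compare $M$ with its recalibrated version or with all functions of $M$. Here, only the shifts $M+a$ are known to be in the model.

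The only earlier proof that we know of is the original one. For the mean, it starts from the observation that the average of $Y$ over $\{s\le M<t\}$ lies in $[s,t]$ whenever $t-s$ is small. It then rounds $M$ down and up to dyadic grids, builds a submartingale and a supermartingale, applies the martingale convergence theorem, and identifies the limits by L\'evy's theorem on conditional expectations.

We keep the first observation and dispense with the rest. Fix a small tolerance $h>0$. If $t-s\le h$, the observation shows that the average of $Y-M$ over $\{s\le M<t\}$ lies in $[-h,h]$. This is a bound for one and the same random variable on all short intervals. It therefore extends to Borel sets, which gives $|\E(Y\mid M)-M|\le h$. As $h$ is arbitrary, the model is calibrated.

The general case is no longer than this. Section \ref{sec:def} fixes the notation, and Section \ref{sec:main} contains the theorem and its proof. Two examples in Section \ref{sec:examples} clarify the scope of the statement, and Section \ref{sec:discussion} compares the two proofs.

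\section{Identifiable functionals and elementary losses}\label{sec:def}

We use the setting of \citet{MuhlemannZiegel2025}, which goes back to \citet{JordanETAL2022}. An \emph{identification function} is a measurable map $V:\R\times\R\to\R$ that is non-decreasing and left-continuous in its first argument. Write $\bar V(z,P)=\int V(z,y)\diff P(y)$. To a distribution $P$ for which these integrals exist, possibly with infinite values, $V$ assigns the interval $T(P)=[T_P^-,T_P^+]$ with endpoints
\[
T_P^-=\sup\{z\mid \bar V(z,P)<0\},\qquad T_P^+=\inf\{z\mid \bar V(z,P)>0\}.
\]
For instance, $V(z,y)=z-y$ yields the mean and $V(z,y)=\one\{y<z\}-\alpha$ the $\alpha$-quantiles. Since $\bar V(\cdot,P)$ is non-decreasing, for $z\in\R$ and $h>0$,
\begin{equation}\label{eq:bracket}
\bar V(z-h,P)\le 0\le \bar V(z+h,P)\quad\Longrightarrow\quad T_P^--h\le z\le T_P^++h.
\end{equation}

The \emph{elementary losses} associated with $V$ are
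\[
S_\eta(z,y)=(\one\{\eta\le z\}-\one\{\eta\le y\})V(\eta,y),\qquad \eta\in\R.
\]
These losses and their mixtures are consistent for $T$, and for the mean the mixtures are the Bregman losses \citep{EhmETAL2016,JordanETAL2022}. All that we need is the following immediate consequence of the definition:
\begin{equation}\label{eq:difference}
S_\eta(z',y)-S_\eta(z,y)=\one\{z<\eta\le z'\}V(\eta,y),\qquad z\le z'.
\end{equation}

\section{T-calibration of optimal models}\label{sec:main}

Let $Y$ be a real-valued response, $X$ a covariate with values in an arbitrary measurable space, and $m(x;\beta)$, $\beta\in\Theta$, a real-valued model. For a prediction $M=m(X;\beta)$, let $P_M$ denote a regular conditional distribution of $Y$ given $M$, and put $T(Y\mid M)=T(P_M)$.

\begin{definition}
We call the model \emph{T-calibrated} if some prediction $M=m(X;\beta^*)$ with $\beta^*\in\Theta$ satisfies $M\in T(Y\mid M)$ almost surely.
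\end{definition}

The intercept is only needed locally.

\begin{assumption}\label{assu:shift}
There is an $\epsilon>0$ such that the family $\{m(\cdot\,;\beta)\mid\beta\in\Theta\}$ is closed under the addition of constants $a\in(-\epsilon,\epsilon)$.
\end{assumption}

\begin{theorem}[M\"uhlemann and Ziegel]\label{thm:main}
Let Assumption \ref{assu:shift} hold, let $\beta^*\in\Theta$, and write $M=m(X;\beta^*)$. If $V(M\pm\epsilon',Y)$ are integrable for some $\epsilon'>0$, and
\begin{equation}\label{eq:optimal}
\E S_\eta(M,Y)=\inf_{\beta\in\Theta}\E S_\eta(m(X;\beta),Y)\quad\text{for all }\eta\in\R,
\end{equation}
then $M\in T(Y\mid M)$ almost surely.
\end{theorem}

\begin{remark}\label{rem:finite}
(a) By monotonicity, $V(M+a,Y)$ is integrable whenever $|a|\le\epsilon'$. In particular, $\bar V(M,P_M)$ is almost surely finite. By monotonicity again, $\bar V(z,P_M)$ then exists for all $z$, so $T(Y\mid M)$ is well defined.

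(b) As in the original proof, where expected losses are subtracted, the infimum in \eqref{eq:optimal} is understood to be a real number. It cannot be $+\infty$, because $S_\eta(M,Y)\le|V(M,Y)|$. It cannot be $-\infty$ if $S_\eta\ge0$, as for the mean, quantiles and expectiles. For general $V$, admitting the value $-\infty$ would make the statement false; see Example \ref{ex:infinite}.
\end{remark}

The proof uses a standard fact from measure theory. Its analogue for equalities underlies the regression checks of \citet{Stute1997} and the calibration test of \citet{DenuitETAL2024}.

\begin{lemma}\label{lem:sign}
Let $M$ and $U$ be real random variables with $U$ integrable, and let $h>0$. If $\E(\one\{s\le M<t\}U)\ge0$ whenever $0<t-s\le h$, then $\E(U\mid M)\ge0$ almost surely.
\end{lemma}

\begin{proof}
The class of Borel sets $B$ with $\E(\one\{M\in B\}U)\ge0$ is closed under countable disjoint unions and under monotone limits, by dominated convergence. Each set in the algebra generated by the half-lines $[s,\infty)$ is a countable disjoint union of intervals $[s,t)$ of length at most $h$. So the class contains this algebra and, by the monotone class theorem, all Borel sets. Now choose $B$ with $\{M\in B\}=\{\E(U\mid M)<0\}$.
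\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<h<\min(\epsilon,\epsilon')$. Let $s<t$ with $a=t-s\le h$, and put $A=\{s\le M<t\}$. By \eqref{eq:difference},
\begin{align*}
S_s(M,Y)-S_s(M-a,Y)&=\one_A V(s,Y),\\
S_t(M+a,Y)-S_t(M,Y)&=\one_A V(t,Y).
\end{align*}
On $A$ we have $M-h\le s<t\le M+h$, so both right-hand sides lie between the integrable variables $\one_AV(M-h,Y)$ and $\one_AV(M+h,Y)$. The predictions $M\pm a$ belong to the model, and hence \eqref{eq:optimal} gives
\begin{equation}\label{eq:chain}
\E\,\one_AV(M-h,Y)\le\E\,\one_AV(s,Y)\le0\le\E\,\one_AV(t,Y)\le\E\,\one_AV(M+h,Y).
\end{equation}
Apply Lemma \ref{lem:sign} to $U=-V(M-h,Y)$ and to $U=V(M+h,Y)$. Since $\E(V(M\pm h,Y)\mid M)=\bar V(M\pm h,P_M)$, this yields
\[
\bar V(M-h,P_M)\le0\le\bar V(M+h,P_M)\quad\text{almost surely.}
\]
By \eqref{eq:bracket}, $T^-_{P_M}-h\le M\le T^+_{P_M}+h$ almost surely. Let $h\downarrow0$ along a sequence.
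\end{proof}

\section{Scope of the theorem}\label{sec:examples}

The proof above does not depend on this section. The first example shows that the convention in Remark \ref{rem:finite}(b) is necessary.

\begin{example}\label{ex:infinite}
Take the second moment, with $V(z,y)=z-y^2$. Let $X=Y\le0$ with $\E Y^2=\infty$, and let $m(x;\beta)=x^2+\beta$, $\beta\in\R$. For fixed $\eta$ and $\beta$, the function $y\mapsto S_\eta(y^2+\beta,y)$ equals $\eta-y^2$ for all sufficiently negative $y$, and it is bounded on bounded sets. Thus every expected loss is $-\infty$, and \eqref{eq:optimal} holds formally for $\beta^*=1$. The variables $V(M\pm\epsilon',Y)=1\pm\epsilon'$ are integrable, but $T(Y\mid M)=\{M-1\}$.
\end{example}

The abstract of \citet{MuhlemannZiegel2025} speaks of an equivalence, whereas their theorem asserts the implication proved above. The converse fails in general, as a variant of their Example 4.2 shows.

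\begin{example}
Take the mean, let $X$ be standard normal and $Y=X^2$, and let $m(x;\beta)=\beta_0+\beta_1x$, $\beta\in\R^2$. The parameter $(1,0)$ gives a calibrated prediction. No other parameter does, since $\E Y=1$, and $\E(Y\mid m(X;\beta))=X^2$ if $\beta_1\ne0$. By Theorem \ref{thm:main}, only $(1,0)$ could minimize all elementary losses. However,
\[
\E S_4(2X,Y)-\E S_4(1,Y)=\E\big(\one\{X\ge2\}(4-X^2)\big)<0.
\]
\end{example}

\section{Discussion}\label{sec:discussion}

The two inner inequalities in \eqref{eq:chain}, and the comparison with $M\pm a$ by which we derived them, are due to \citet[Lemma 3.4]{MuhlemannZiegel2025}. Their integrands $V(s,Y)$ and $V(t,Y)$ change with the interval. The original proof follows these changing integrands through ever finer partitions, and this is what calls for martingale limits.

The step added here consists of the two outer inequalities. At the price of a tolerance $h$, they make the integrands independent of the interval, so that one can condition on $M$ at once. The tolerance is removed at the very end, in an inequality between $M$ and the endpoints of $T(Y\mid M)$. No discretization, filtration or martingale is needed. No limit is taken inside $V$ either, so its left-continuity is never used. What remains is the extension from an algebra to a $\sigma$-algebra in Lemma \ref{lem:sign}, a step that already occurs within the usual proof of L\'evy's theorem.

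\end{document}
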